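# Failure of the Beale-Powell Restart Algorithm from Almost Every Starting Point

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that the Beale-Powell restart algorithm and the Polak-Ribière-Polyak method, with exact line searches, can fail from almost every starting point. For each $n\ge3$ and each choice of the restart parameters, we construct a $C^\infty$ function on $R^n$ with bounded level sets, a Lipschitz continuous gradient and a single stationary point, such that the calculated gradients stay bounded away from zero for all starting points outside a set of measure zero. The line search may return either the first minimizer or the global minimizer. If infinite differentiability is given up at the solution, the function can be made to satisfy the Polyak-Łojasiewicz inequality.

**Keywords**: unconstrained optimization, conjugate gradient, restart, exact line search, non-convergence, random starting point.

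Conjugate gradient methods for the problem

$$\min f(x),\quad x\in R^n, \tag{0.1}$$

generate points $x_{k+1}=x_k+\alpha_kd_k$, beginning with $d_1=-g_1$. Here $g_k=\nabla f(x_k)$, and we write $y_k=g_{k+1}-g_k$. When the line searches are exact, the Polak-Ribière-Polyak (PRP) method [1, 2] uses the direction

$$d_k=-g_k+\beta_kd_{k-1},\qquad \beta_k=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}. \tag{0.2}$$

The algorithm of Beale [3] and Powell [4] restarts along (0.2), rather than along $-g_k$, and adds a third term between restarts.

Neither method is globally convergent. Powell [5] found cycles of the PRP method in two and three variables. Dai and Yuan [6] observed that one of the two-variable examples also defeats the Beale-Powell algorithm, provided that the constant in its orthogonality test is below $1/3$ and the line search may select any local minimizer. They proved convergence under the Wolfe conditions for a modification with nonnegative coefficients, as Gilbert and Nocedal [7] had done for the PRP method. Counterexamples for quasi-Newton methods are given in [8–11] and, recently, in [12, 13].

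Such examples are made by prescribing a trajectory and fitting a function to it. They leave open whether a failure is an accident of the starting point. If it were, a random start would justify the unmodified algorithms, much as it keeps gradient descent away from strict saddle points [14]. One might at least expect that, on every function, some set of starting points of positive measure leads to a stationary point.

In this paper we show that even this is false when $n\ge3$ and the line searches are exact. For any values of the restart parameters, there is a $C^\infty$ function on which both methods fail from almost every starting point. The function equals $\|x\|^2$ outside the unit ball and increases along every ray from its minimizer $x^*$. A second version, which is $C^\infty$ except at $x^*$ and has a Lipschitz continuous gradient, satisfies

$$(x-x^*)^T\nabla f(x)\ge m\|x-x^*\|^2\quad\text{for all }x, \tag{0.3}$$

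with a constant $m>0$. Steepest descent converges linearly on it from every point. We know of no earlier example in which either method fails on a set of full measure.

The proof has three parts. Section 3 constructs one non-convergent run. Its self-similar form, with search lines collapsing onto a fixed line, is borrowed from Powell [5]. Section 4 shows that a whole neighbourhood of runs can be merged exactly into this one in finitely many iterations. Section 5 deduces that finitely many local modifications of a quadratic are enough to stop every run that approaches its minimizer. One of them stops a fixed fraction of the runs, and we repeat this at smaller and smaller scales.

## 1. Beale-Powell restart algorithm

Fix $c_1,c_2\in(0,1)$ and $c_3>1$.

*Algorithm 1.*

*Step* **1** Choose $x_1$ and put $k=t=1$, $d_1=-g_1$. Stop if $g_1=0$.

*Step* **2** Find $\alpha_k$ by a line search, put $x_{k+1}=x_k+\alpha_kd_k$, and increase $k$ by one. Stop if $g_k=0$.

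*Step* **3** Put $t=k-1$ if $k-t\ge n$ or if

$$|g_{k-1}^Tg_k|>c_1\|g_k\|^2. \tag{1.1}$$

*Step* **4** If $t=k-1$, define $d_k$ by (0.2) and go to Step 2.

*Step* **5** Form

$$d_k=-g_k+\beta_kd_{k-1}+\gamma_kd_t,\qquad\gamma_k=\frac{g_k^Ty_t}{d_t^Ty_t}. \tag{1.2}$$

Go to Step 2 if

$$-c_3\|g_k\|^2\le g_k^Td_k\le-c_2\|g_k\|^2. \tag{1.3}$$

Otherwise put $t=k-1$ and go to Step 4.

The coefficient $\gamma_k$ is that of [3, 4]; in [6] it is printed with the index $t-1$. We call (0.2) the *restart direction*, and we regard the PRP method as the variant that restarts at every iteration.

Let $f$ be continuously differentiable with bounded level sets, and put $\Phi(\alpha)=f(x_k+\alpha d_k)$. We consider three exact line searches:

- (E1) $\alpha_k$ is the least positive zero of $\Phi'$.
- (E2) $\alpha_k$ is the first minimizer, that is, the largest $\alpha$ such that $\Phi$ is nonincreasing on $[0,\alpha]$.
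- (E3) $\alpha_k$ is the least global minimizer of $\Phi$ on $[0,\infty)$.

Each gives $g_{k+1}^Td_k=0$. Hence all search directions satisfy (1.3), and $d_k^Ty_k=-d_k^Tg_k>0$. Each steplength is a semicontinuous function of the downhill pair $(x_k,d_k)$, so the iterates are Borel functions of $x_1$.

The two methods and three line searches give six *variants*, and everything below applies to all six. They are invariant under rigid motions and under positive scalings of $x$ and $f$. A *state* consists of the data held at the beginning of a line search.

A search is *clean* if $\Phi$ has a unique global minimizer $\alpha$ on $[0,\infty)$, with $\Phi'<0$ on $[0,\alpha)$ and $\Phi''(\alpha)>0$. All three rules then agree. For smooth $f$, nearby searches are also clean, and their end points vary continuously.

We shall also use the following consequence of the definitions.

**Locality.** Suppose that two functions agree outside a compact subset of an open ball $U$, and that $U$ is a level set $\{f<c\}$ of both. Then their runs from a point outside $U$ agree until the first search that ends in $U$, and that search is along the same ray for both. If there is no such search, the runs are identical. After entering $U$, a run stays there and depends only on its state and on the function in $U$.

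## 2. A class of objective functions

From now on $n\ge3$, and $B(z,r)$ denotes an open ball. We call $F\in C^\infty(R^n)$ a *bowl with centre $z$* if

1. $(x-z)^T\nabla F(x)>0$ for $x\ne z$;
2. $F(x)=c\|x-z\|^2$ near $z$, for some $c>0$;
3. $F(x)=\|x\|^2$ for large $\|x\|$.

A ball about $z$ on which the formula in 2 holds is a *core*. Every core is a level set.

Suppose that $x_{k-1}\neq z$ lies in a core. Then $x_k$ is the foot of the perpendicular from $z$ to the search line, so $g_{k-1}^Tg_k=\|g_k\|^2$. If $x_k\ne z$, there is a restart with $\beta_k=0$, and

$$d_k=-g_k,\qquad t=k-1,\qquad d_t\text{ and }y_t\text{ are parallel to a unit vector }u\perp g_k. \tag{2.1}$$

We call such a state *radial*. It is determined by the pair $(x_k,u)$, and it leads to $x_{k+1}=z$. Thus a run that enters a core terminates. We say that a run is *trapped* if it never enters a core.

The first lemma inserts a small copy of one bowl into another, multiplying its gradients by a prescribed factor $\kappa$.

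**Lemma 2.1** *Let $F$ be a bowl with centre $z$ and core $U$. Let $H$ be a bowl that equals $\|x\|^2$ for $\|x\|\ge R$, and let $\|\bar x\|<R$ and $\kappa>0$. For all small $\rho>0$ there is a bowl $\tilde F$, equal to $F$ outside a compact subset of $U$, such that*

$$\tilde F(z+\rho(x-\bar x))=\kappa\rho H(x),\qquad\|x\|\le R. \tag{2.2}$$

*Moreover, if $D$ is the closed ball with centre $z-\rho\bar x$ and radius $\rho R$, then*

$$(x-x')^T\nabla\tilde F(x)>0\qquad\text{for }x'\in D,\ x\notin D. \tag{2.3}$$

**Proof** Choose $r$ with $B(z,2r)\subset U$, and put $z'=z-\rho\bar x$. Let $\zeta$ be a smooth cutoff supported in $B(z,r)$ and equal to one on $B(z,r/2)$. Add

$$c\,\zeta(x)\left(\|x-z'\|^2-\|x-z\|^2\right)$$

to $F$. This changes the gradient by $O(\rho)$. Outside $B(z,r/2)$ we have $(x-z)^T\nabla F\ge\delta(1+\|\nabla F\|)$ for some $\delta>0$, so (2.3) holds there when $\rho$ is small.

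Inside $B(z,r/2)$ the new function is $c\|x-z'\|^2$. Redefine it on $D$ by (2.2). Its value on $\partial D$ is $\kappa\rho R^2$, which tends to zero with $\rho$. We can therefore fill $B(z',r/4)\setminus D$ smoothly with a function of $\|x-z'\|$ having a positive derivative. This gives (2.3) everywhere. Property 1 follows from (2.3) and from property 1 of $H$. $\Box$

By (2.3), $D$ is a closed level set, and $\tilde F$ has a negative derivative along any ray aimed at $D$ until the ray reaches $D$.

**Lemma 2.2** *Let $J$ be a compact segment of a line $\ell$, and let $z\notin\ell$. Suppose that $P$ is smooth near $J$, that $P>0$ and $(x-z)^T\nabla P>0$ on $J$, and that the outward derivative of $P$ along $\ell$ is positive at both ends of $J$. Then some bowl with centre $z$ equals $P$ near $J$ and has a positive outward derivative along $\ell\setminus J$.*

**Proof** Extend $P|_\ell$ to the whole line so that it has a positive outward derivative off $J$ and equals $\|x\|^2$ far away. Since $x-z$ is transversal to $\ell$, this function extends to a neighbourhood of $\ell$ with a positive derivative along $x-z$. Blend that extension with $P$ near $J$ and with $\|x\|^2$ far away. The blended functions agree on $\ell$, so the derivatives of the cutoffs contribute nothing there. We still write $P$ for the result.

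Use polar coordinates $x=z+r\omega$. Choose $R>4\|z\|$ so large that $P=\|x\|^2$ for $r\ge R/2$, and $P<(R-\|z\|)^2$ on $K=\ell\cap\{r\le R/2\}$. Let $r_0>0$ be small.

The half-line with direction $\omega_0$ meets $K$ at most once. If it meets $K$, prescribe $r^2$ for $r\le r_0$, the function $P$ near the intersection, and $\|x\|^2$ for $r\ge R$. Otherwise prescribe $r^2$ for $r\le r_0$ and $\|x\|^2$ for $r\ge R/2$. The prescribed values are in increasing order. They can therefore be joined with a positive $r$-derivative, smoothly for $\omega$ in a small neighbourhood of $\omega_0$. In the corresponding cone, the resulting function agrees with $P$ near $\ell$.

A partition of unity in $\omega$ combines these functions. It preserves the positive $r$-derivative and the prescribed values near $z$, near $\ell$ and at infinity. $\Box$

## 3. A non-convergence example

The example is based on a function $G(\xi)^Tw$ of $(\xi,w)\in R\times R^2$. Let $Q$ interchange the two coordinates of $R^2$. Fix $q\ge10$ such that

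$$q/(q-1)^2<c_2. \tag{3.1}$$

For $p>0$ and small $\varepsilon$, put $\tau=1-\varepsilon$ and

$$e=\begin{pmatrix}0\\1\end{pmatrix},\quad b=\begin{pmatrix}-p\\q\end{pmatrix},\quad\mu=\frac1{\|b\|^2+p},\quad\lambda=\frac{\mu\|b\|^2}{q-1},\quad v=\lambda e-\mu b.$$

Note that $0<\lambda<1/(q-1)$. Define three affine maps by

$$\begin{aligned}
W_1(\xi)&=\frac{(1-\xi)v+\lambda(1+\xi)Qv+\varepsilon\mu(b+\lambda Qb)}{1-\lambda^2},\\
W_2(\xi)&=W_1(\xi)-\mu(\xi-\tau)b,\\
W_3(\xi)&=W_2(\xi)+\lambda(\xi-1)e.
\end{aligned} \tag{3.2}$$

Both $W_1(\xi)-W_3(\xi)$ and $W_1(\xi)-\lambda QW_1(-\xi)$ equal $(1-\xi)v+\varepsilon\mu b$. Therefore

$$W_3(\xi)=\lambda QW_1(-\xi). \tag{3.3}$$

**Lemma 3.1** *There are $p,\varepsilon,\delta>0$ and a smooth curve $G$ in $R^2$, defined near $I=[-1-\delta,1+\delta]$, with the following properties, where $h_i=G^TW_i$.*

(i) *$G(-\xi)=QG(\xi)$, $G(\tau)=b$, $G(1)=e$, and the components of $G$ have a positive sum.*

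(ii) *$h_1'<0$ on $[-1-\delta,\tau)$, $h_1''(\tau)>0$, and $\tau$ is the unique global minimizer of $h_1$ on $I$.*

(iii) *$h_2'<0$ on $[\tau,1)$, $h_2''(1)>0$, and $1$ is the unique global minimizer of $h_2$ on $[\tau,1+\delta]$.*

(iv) *$\dfrac{p^2(2q-1)}{(q-1)\|b\|^2}>1-c_2$.*

**Proof** Let $p_0=\sqrt{q^2-3q+1}$, which lies between $q-2$ and $q-1$. For $p=p_0$ we have

$$\|b\|^2=(q-1)(2q-1),\qquad\lambda=(2q-1)\mu,\qquad v=\mu(p,\,q-1)^T. \tag{3.4}$$

Put $\Delta(p,\varepsilon)=b^TW_2(\tau)-e^TW_2(1)$. By (3.2),

$$\Delta(p,0)=\frac{2\lambda\mu p\,(p_0^2-p^2)}{(q-1)(1-\lambda^2)},$$

which has a simple zero at $p_0$. The implicit function theorem gives $p=p(\varepsilon)\to p_0$ such that

$$\Delta=\mu\varepsilon. \tag{3.5}$$

We use this $p$ with a small $\varepsilon>0$. The left side of (iv) tends to $1-q/(q-1)^2$, so (iv) follows from (3.1).

We first construct a piecewise smooth $G$. The symmetry in (i), together with (3.3), will give

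$$h_3(\xi)=\lambda h_1(-\xi). \tag{3.6}$$

*The interval $[-\tau,\tau]$.* The vectors $v$ and $Qv$ are independent. Define $G$ by

$$v^TG(\xi)=X(\xi),\qquad(Qv)^TG(\xi)=X(-\xi),$$

where

$$X(\xi)=v^TQb+(v^Tb-v^TQb)s^2,\qquad s=\frac{\xi+\tau}{2\tau}.$$

This curve has the required symmetry, and $G(\tau)=b$. At $\varepsilon=0$ we have $v^TQb=\mu p$ and $v^Tb=\mu(2q-1)$. Hence $X>0$, and the components of $G$ have a positive sum.

Still at $\varepsilon=0$, put $Y(\xi)=(1-\xi)X(\xi)$. Then $(1-\lambda^2)h_1(\xi)=Y(\xi)+\lambda Y(-\xi)$, and

$$-Y'(\xi)/\mu=p+(2q-1-p)(3s^2-2s).$$

The right side is at most $2q-1$, and at least $(4p-2q+1)/3>4$. Since $\lambda(2q-1)<3$, we get $h_1'<0$ on the whole closed interval. This remains true for small $\varepsilon$.

*The interval $[\tau,1]$.* Write $\xi=\tau+\varepsilon s$ and set

$$G=(1-s)b+se+\varepsilon s(1-s)\frac{(e-b)^TW_2'}{\|W_2\|^2}W_2.$$

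The last term is $O(\varepsilon)$ and its $\xi$-derivative is $O(1)$. It makes $h_2$ affine, so $h_2'=-\mu$ by (3.5). Since $b^TG\ge q-O(\varepsilon)$, formula (3.2) gives

$$h_1(\xi)-h_1(\tau)=\mu(\xi-\tau)(b^TG-1)>0\qquad(\xi>\tau),$$

and $h_1'(\tau+)>0$. It also gives

$$h_3'=-\mu+\lambda\,[1+2(1-s)(q-1)]+O(\varepsilon)>0.$$

*The remaining pieces.* For $\xi>1$ put $G=e+M(\xi-1)W_2(1)$, with $M$ so large that $h_2'(1+)>0$. Then $h_3'(1+)=h_2'(1+)+\lambda>0$. Define $G$ for $\xi<-\tau$ by symmetry, and take $\delta$ small. By (3.6), $h_1'<0$ to the left of $-\tau$.

*The corners.* At $\tau$, the derivative $h_1'$ jumps from negative to positive, while $h_2'<0$ and $h_3'>0$ on both sides. At $1$, the derivative $h_2'$ jumps from negative to positive, while $h_3'>0$ on both sides and $h_1(1)>h_1(\tau)$.

Let $\xi_0$ be one of these corners, and let $h$ be the function whose derivative changes sign there. Choose $\theta\in(0,1)$ such that $(1-\theta)h'(\xi_0-)+\theta h'(\xi_0+)=0$. Take a smooth $\psi$, equal to $\max\{s,0\}$ for $|s|\ge1$, with

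$$\psi(0)=0,\quad\psi'(0)=\theta,\quad\psi''(0)>0,\quad s(\psi'(s)-\theta)>0\quad(s\ne0).$$

By letting $\psi'$ rise steeply near zero, we can keep its range in an arbitrarily small neighbourhood of $[0,1]$.

Near $\xi_0$ we have $G=G_0+\max\{\xi-\xi_0,0\}\,G_1$ with $G_0,G_1$ smooth. Replace the maximum by $\omega\psi((\xi-\xi_0)/\omega)$, where $\omega>0$ is small. This preserves $G(\xi_0)$ and changes $G$ by $O(\omega)$. For $|\xi-\xi_0|\le\omega$ we obtain, uniformly in $\omega$,

$$h_i'(\xi)=(1-\psi')h_i'(\xi_0-)+\psi'h_i'(\xi_0+)+O(|\xi-\xi_0|),$$

where the one-sided derivatives are those before smoothing. Derivatives that had the same sign on both sides keep that sign. Since $|\psi'(s)-\theta|\ge\text{const}\cdot|s|$ on $[-1,1]$, the function $h'$ has a simple zero at $\xi_0$ and has the sign of $\xi-\xi_0$. Smoothing the other two corners symmetrically completes the proof. $\Box$

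**Lemma 3.2** *There are a bowl $C$, points $x_k$ and directions $d_k$ $(k\ge0)$ with the following properties, where $g_k=\nabla C(x_k)$.*

(i) *The search from $x_k$ along $d_k$ is clean and ends at $x_{k+1}$, the vector $d_{k+1}$ is the restart direction, and $C(x_k)>1$.*

(ii) *For odd $k$, $|g_{k-1}^Tg_k|>\|g_k\|^2$. For even $k\ge2$, the vector (1.2) with $t=k-2$ violates (1.3).*

(iii) *$d_0$ is not parallel to $g_0$. The derivative of $C$ along $d_1$ is negative at every point $x_2-\alpha d_1$, $\alpha>0$.*

**Proof** Let $(\xi,w)$ be the first three coordinates. All other coordinates of the iterates will be zero. Let $\chi$ be smooth and even, with $\chi=0$ on $[0,1+\delta/2]$ and $\chi'>0$ beyond that interval. Apply Lemma 2.2 to

$$P=1+G(\xi)^Tw+\chi(\xi),\qquad J=I\times\{0\},\qquad z=(0,-1,-1,0,\ldots,0)^T.$$

This defines $C$. On the $\xi$-axis outside $J$, the values of $C$ exceed $1$ by a fixed amount.

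Consider a line $w=\eta W(\xi)$, where $W$ is affine and $\eta>0$ is small, and put $h=G^TW$. Suppose that a search along it goes from the abscissa $\xi_-$ to a nondegenerate minimizer $\xi_+$ of $h$, both in the region $\chi=0$. The gradients at these points are

$$g_\pm=\left(\eta\,G'(\xi_\pm)^TW(\xi_\pm),\ G(\xi_\pm)\right).$$

Put

$$\theta=-\frac{h'(\xi_-)}{g_+^T(g_+-g_-)}.$$

By (0.2), the restart direction is $[(1,\eta W')-\eta\theta g_+]/(\eta\theta)$. The next line is therefore $w=\eta W_+(\xi)$, where

$$W_+(\xi)=W(\xi_+)+(\xi-\xi_+)\frac{W'-\theta G(\xi_+)}{1-\eta^2\theta\,G'(\xi_+)^TW(\xi_+)}. \tag{3.7}$$

It is searched to the right if $\theta>0$ and to the left if $\theta<0$. The map $(W,\xi_-)\mapsto(W_+,\xi_+)$ depends smoothly on $\eta$, including at $\eta=0$.

From $h_1'(\tau)=h_2'(1)=0$, (3.2) and (3.6), we get $h_2'(\tau)=-\mu\|b\|^2$ and $h_1'(-1)=-1$. So at $\eta=0$ two steps give

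$$(W_1,-1)\mapsto(W_2,\tau)\mapsto(W_3,1),$$

with $\theta=\mu$ and $\theta=-\lambda$ respectively. Follow these steps by the symmetry $(\xi,w)\mapsto(-\xi,Qw)$ of $P$, and write the new line with $\lambda\eta$ in place of $\eta$. We obtain a smooth map

$$(Z,\eta)\mapsto(T(Z,\eta),\lambda\eta),\qquad Z=(W,\xi_-).$$

By (3.3), $T(Z^*,0)=Z^*$ for $Z^*=(W_1,-1)$.

We find an orbit with $\eta>0$ by Perron's method. Let $A=\partial_ZT(Z^*,0)$, and choose $\omega\in(\lambda,1)$ different from the moduli of its eigenvalues. On sequences with the norm $\sup_{j\ge0}\omega^{-j}\|\zeta_j\|$, the operator $(\zeta_j)\mapsto(\zeta_{j+1}-A\zeta_j)$ has a bounded right inverse. It is obtained by summing forwards for the eigenvalues of modulus below $\omega$ and backwards for the others. For small $\eta$, the implicit function theorem thus gives a solution of

$$Z_{j+1}=T(Z_j,\lambda^j\eta),\qquad\|Z_j-Z^*\|=O(\eta\omega^j).$$

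All the corresponding searches are clean when $\eta$ is small. Over $I$ this follows from Lemma 3.1 (ii), (iii) and $\chi\ge0$. Beyond $I$, the values on the search lines exceed $1$ by a fixed amount. The values at the iterates decrease strictly to $1$, which proves (i).

Discard three iterates, so that the abscissae of $x_0,x_1,x_2,x_3,\ldots$ are close to $-\tau,-1,\tau,1,\ldots$. Up to errors $O(\eta)$, the gradients have zero $\xi$-component and $w$-components $Qb,Qe,b,e$, repeated periodically. The first assertion of (ii) follows from $b^Te=q>1$.

For even $k$, let $\tilde d$ be the vector (1.2) with $t=k-2$. The relation $g_k^Td_{k-1}=0$ gives $g_k^Td_{k-2}=g_k^Tg_{k-1}/\beta_{k-1}$. Hence

$$\frac{g_k^T\tilde d}{\|g_k\|^2}=-1+\frac{(g_k^Ty_{k-2})(g_k^Tg_{k-1})}{(g_{k-1}^Ty_{k-2})\|g_k\|^2}=-1+\frac{p^2(2q-1)}{(q-1)\|b\|^2}+O(\eta).$$

This exceeds $-c_2$ by Lemma 3.1 (iv), which proves (ii).

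Finally, $d_0$ is nearly orthogonal to $g_0$. The second assertion of (iii) follows over $I$ from Lemma 3.1 (ii), because $\chi'\le0$ before $x_2$. To the left of $I$ it follows, for small $\eta$, from Lemma 2.2 and property 3 of a bowl. $\Box$

By (ii), Algorithm 1 restarts at every iteration of this run. Thus all six variants follow it.

## 4. Merging of neighbouring runs

We do not need the run of Lemma 3.2 to be stable, because other runs can be led exactly onto it.

**Lemma 4.1** *Let $F$ be a bowl, let $(x,u)$ be a radial state, and let $U$ be a core whose closure does not contain $x$. There is a bowl, equal to $F$ outside a compact subset of $U$, that traps the runs from all radial states sufficiently near $(x,u)$.*

**Proof** We first show how to realize a prescribed finite list of gradients. Let $g_0,d_0$ belong to the given state. For $j=1,\ldots,l$, let $g_j\ne0$ be orthogonal to $d_{j-1}$, and let $d_j$ be the restart direction. Choose smooth curves $\Gamma_j$ with

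$$\Gamma_j(0)=g_j,\qquad\Gamma_j'(0)^Td_{j-1}\ne0. \tag{4.1}$$

Near the origin define $s=s(x)$ by $s=\Gamma_j'(s)^Tx$, and put

$$P_j(x)=1+\Gamma_j(s)^Tx-s^2/2.$$

Then $\nabla P_j(x)=\Gamma_j(s(x))$ and $\nabla^2P_j(0)=\Gamma_j'(0)\Gamma_j'(0)^T$. So $P_j$ has a nondegenerate minimum at the origin along the line spanned by $d_{j-1}$. Since $g_j^Td_j<0$, Lemma 2.2 extends it, from a short segment of that line, to a bowl $H_j$ whose centre is the point $d_j$.

Insert $H_1,\ldots,H_l$ successively into $F$ by Lemma 2.1, with $\kappa=1$ and $\bar x=0$. Each time use a core in $U$ below the level of the preceding iterate. Let $x_j$ be the centre just before the $j$-th insertion, and put $x_0=x$. By (2.3), the search from $x_{j-1}$ along $d_{j-1}$ is clean and ends at $x_j$. The ray from $x_l$ along $d_l$ passes through the final centre.

Near $x_j$, every gradient lies on $\Gamma_j$. If $\Gamma_j$ is a line $g_j+s\nu$, the gradient there equals $g_j$ exactly on the hyperplane through $x_j$ normal to $\nu$. Unless another curve is specified, we take $\Gamma_j(s)=g_j+sd_{j-1}$.

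We now choose the list. At each step, either the listed gradients satisfy $|g_{j-1}^Tg_j|\ge\|g_j\|^2$, so that all nearby runs restart, or the listed run has $\gamma_j=0$. In both cases nearby runs stay near the listed one.

*(a) Leaving the radial state.* Since $n\ge3$, we can take $g_1$ orthogonal to $g_0$ and $u$. Then $\gamma_1=0$ by (2.1), and $\beta_1\ne0$. Thus $d_1$ is not parallel to $g_1$.

*(b) Adjusting the angle.* Suppose that the angle $\theta$ between $d$ and $-g$ lies in $(0,\pi/2)$, and let $g^\perp$ be the component of $g$ orthogonal to $d$. Take the next gradient to be $g_+=sg^\perp$, with $-1\le s<1$ and $s\ne0$. Then $|g^Tg_+|\ge\|g_+\|^2$, and (0.2) gives

$$\tan\theta_+=(1-s)\tan\theta.$$

Finitely many such steps produce any angle in $(0,\pi/2)$. Up to an orthogonal transformation and positive scalings, we can therefore reach any downhill pair $(g,d)$ of nonparallel vectors.

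*(c) Merging the directions.* We display three coordinates, the others being zero. By (b), we may arrange that

$$g=(-2,-1,0),\qquad d\text{ is a positive multiple of }(1,-1,0).$$

The preceding direction lies in the span of these vectors and is orthogonal to $g$, so it is parallel to $(1,-2,0)$. Hence (4.1) allows the curve $(-2+s,-1,0)$ at this iterate. We append five steps. In the third and fourth, the listed gradient corresponds to the parameter value $1$ rather than $0$.

1. Use the curve $(-1+s,-1,0)$. Every nearby run restarts, and its vector $y$ is a nonzero multiple of $(1,0,0)$. A restart direction is orthogonal to $y$, so its first coordinate is exactly zero. The listed direction is $(0,2,0)$.

2. Use the curve $(1,s,0)$. Exactness of the search forces $s=0$, so every nearby run has the gradient $(1,0,0)$. There is a restart, and the listed direction is $(-1,2,0)$.

3. Use the curve
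$$\Gamma(s)=\frac{(1+s^2,\ s^2,\ -s)}{1+2s^2}.$$
Its product with $(-1,2,0)$ has a simple zero at $s=1$, as required. The first coordinate of $\Gamma(s)$ equals $\|\Gamma(s)\|^2$. Every nearby run therefore restarts with $\beta=0$, and has the direction $-\Gamma(s)$ for some $s$ near $1$.

4. Use the curve $(0,1,s')$. Exactness gives $s'=s$. This gradient is orthogonal to the two preceding ones, so $\gamma=0$. Also $\beta=1+2s^2$. With or without a restart, the new direction is
$$-(0,1,s)-(1+s^2,s^2,-s)=-(1+s^2)(1,1,0).$$

5. Use the curve $(\frac12,-\frac12,0)+s''(1,1,0)$. Exactness gives $s''=0$. There is a restart, and (0.2) gives the direction $(-\frac32,-\frac12,0)$, independently of $s$.

All nearby runs now have the same gradient and the same direction, and these two vectors are not parallel.

*(d) Merging the search lines.* Suppose that all the runs share $g$ and $d$, and that their current points differ from the listed point by vectors in a subspace $V$ containing $d$. Suppose also that $g$ has a nonzero projection $\hat g$ on $V\cap d^\perp$. After (c) this holds with $V=R^n$.

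Take $g_+=-\hat g$. Then $g^Tg_+=-\|g_+\|^2$, so there is a restart with $\beta\ne0$. The new direction $d_+$ lies in the plane $\Pi=\operatorname{span}\{d,g_+\}\subset V$, and it is parallel to neither $d$ nor $g_+$. Choose $\nu\in V$ with

$$\nu^Td_+=0,\qquad\nu^Td\ne0,$$

and with $\nu\notin\Pi$ if $\dim V\ge3$. Use the curve $g_++s\nu$.

Every search then ends with the gradient $g_+$, on the hyperplane normal to $\nu$. So $V$ can be replaced by $V_+=V\cap\nu^\perp$, which contains $d_+$. If $\dim V\ge3$, then $g_+\notin\operatorname{span}\{\nu,d_+\}$. Hence $g_+$ has a nonzero projection on $V_+\cap d_+^\perp$, and the step can be repeated. After $n-1$ steps all the runs search along one line. From the next iterate onwards they coincide.

*(e) Entering the example.* Denote the data of Lemma 3.2 by $x_k^C,g_k^C,d_k^C$. By (b) we reach the pair $(g_0^C,d_0^C)$, after an orthogonal transformation of the example and multiplication of its gradients by some $\kappa>0$. End the list with $\kappa g_1^C$. There is a restart, and the last direction is a positive multiple of $d_1^C$.

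After realizing the list, insert $C$ by Lemma 2.1 with this $\kappa$, with $\bar x=x_2^C$ and with $R$ large. By (2.3) and Lemma 3.2 (iii), the next search ends at the image of $x_2^C$. The stored vectors agree with those of the example up to scaling. The run therefore follows the example forever, and it is trapped. $\Box$

## 5. Non-convergence from almost every starting point

The next lemma places no restriction on the direction or on the vectors $d_t,y_t$ of a state. This uniformity is what makes the final argument possible.

**Lemma 5.1** *Let $F$ be a bowl with centre $z$, and let $K$ be a compact subset of a core, with $z\notin K$. There are finitely many bowls, each equal to $F$ outside a compact subset of a core disjoint from $K$, such that the run from any state with current point in $K$ is trapped by at least one of them.*

**Proof** The radial states with point in $K$ form a compact set of pairs $(x,u)$. For these states the assertion follows from Lemma 4.1. We reduce the general case to this one.

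Let $e_1,e_2,e_3$ be orthonormal. In a core disjoint from $K$, insert $H=\|x\|^2$ by Lemma 2.1, with $R=3$, $\bar x=-e_i$, $\kappa\in\{1,2,3\}$ and a common small $\rho$. This gives nine bowls $F_{i\kappa}$, with centres $z_i=z+\rho e_i$ and cores $B(z_i,3\rho)$. The triangle $z_1z_2z_3$ has width greater than $\rho$. Hence every line $\ell$ meeting $B(z,\rho)$ satisfies

$$\rho/2\le\operatorname{dist}(z_i,\ell)\le2\rho\quad\text{for some }i. \tag{5.1}$$

Consider a state with point in $K$, gradient $g$ and direction $d$. If its search line misses $B(z,\rho)$, then its next state for $F$ is radial, and lies in a fixed compact subset of a core that excludes $z$.

Otherwise choose $i$ as in (5.1). For $F_{i\kappa}$, the search ends at the foot of the perpendicular from $z_i$. The gradient there is $\kappa\hat g$, where $\hat g$ is independent of $\kappa$ and $1\le\|\hat g\|\le4$. Put $\hat d=d/\|d\|$. The next direction $d_+$ satisfies

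$$\frac{\hat d^Td_+}{\kappa}=\frac{\kappa\|\hat g\|^2-\hat g^Tg}{-\hat d^Tg}+a, \tag{5.2}$$

where $a=0$ if there is a restart, and $a=(\hat g^Ty_t)(\hat d^Td_t)/(d_t^Ty_t)$ otherwise. Neither expression depends on $\kappa$, and two of the three values of $\kappa$ use the same one.

Let $M=\max_K\|\nabla F\|$. The coefficient of $\kappa$ on the right of (5.2) is at least $1/M$. So for at least one $\kappa$,

$$|\hat d^Td_+|\ge\kappa/(2M).$$

By (1.3), the component of $d_+$ along $-\hat g$ is at most $4c_3\kappa$. Since $\hat d\perp\hat g$, the tangent of the angle between $d_+$ and $-\hat g$ is at least $1/(8c_3M)$. By (5.1), the following iterate lies in a fixed compact subset of $B(z_i,3\rho)\setminus\{z_i\}$, and its state is radial.

It remains to apply the radial case to $F$ and to the nine bowls $F_{i\kappa}$, with the compact sets just found. By locality, the further modifications do not affect the steps leading to those sets. $\Box$

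**Lemma 5.2** *There are bowls $H_1,\ldots,H_N$, each equal to $\|x\|^2$ outside $B(0,1/2)$, with the following property. Let $F$ be smooth with bounded level sets, equal to $\|x\|^2$ for $\|x\|\le1$, and greater than $1$ elsewhere. Let $F_i$ be obtained by replacing $F$ with $H_i$ on $B(0,1)$. If a run for $F$ starts outside $B(0,1)$ and enters it, then for some $i$ the run for $F_i$ from the same point never enters a core of $H_i$.*

**Proof** Construct the three bowls $F_{11},F_{21},F_{31}$ of the preceding proof from the function $\|x\|^2$, working inside $B(0,1/2)$. By locality, the first search that ends in $B(0,1)$ is along the same ray for every replacement.

If its line misses $B(0,\rho)$, then for $\|x\|^2$ the search ends in the compact set $\{\rho\le\|x\|\le1\}$. Otherwise, by (5.1), the search for some $F_{i1}$ ends in $\{\rho/2\le\|x-z_i\|\le2\rho\}$. Apply Lemma 5.1 to these four bowls and compact sets, and collect the resulting functions. $\Box$

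We can now prove the main result.

**Theorem 1** *Let $n\ge3$, $c_1,c_2\in(0,1)$ and $c_3>1$. There are a function $f$ on $R^n$ and a point $x^*$ with the following properties.*

(i) *$f$ has a Lipschitz continuous gradient, $f(x)=\|x\|^2$ for $\|x\|\ge1$, and $(x-x^*)^T\nabla f(x)>0$ for $x\ne x^*$. In particular, $x^*$ is the only stationary point.*

(ii) *For Lebesgue almost every $x_1\in R^n$, both Algorithm 1 and the PRP method, with each of the exact line searches (E1), (E2) and (E3), generate infinite sequences satisfying*

$$\inf_k\|g_k\|>0,\qquad\inf_kf(x_k)>f(x^*). \tag{5.3}$$

*Moreover, $f$ can be chosen to have either one of the following properties:*

(a) *$f\in C^\infty(R^n)$;*

(b) *$f$ is $C^\infty$ except at $x^*$, and (0.3) holds for some $m>0$.*

**Proof** Let $a_i$ be the centre of the bowl $H_i$ of Lemma 5.2. By changing its radial profile inside a core, which does not affect trapped runs, we may assume that $H_i=\|x-a_i\|^2$ near $a_i$. Choose $\sigma>0$ so small that, for every $i$, this formula holds on $B(a_i,4\sigma)\subset B(0,1/2)$, and

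$$(x-x')^T\nabla H_i(x)>0\quad\text{if }\|x'-a_i\|\le\sigma/2,\ \ \|x-a_i\|\ge\sigma. \tag{5.4}$$

Inequality (5.4) is imm
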